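# MULTI-STEP LEARNING IS NECESSARY: THE TRADE-OFF BETWEEN STEP SIZE, MEMORY AND REPLAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-step backups carry a delayed reward backwards faster than Q-learning does. This paper shows that no one-step algorithm with limited memory can recover that speed. We study a deterministic sparse-reward task with $S$ states and horizon $H$, in which a learner with $M$ bits of memory receives uniformly replayed $N$-step fragments. Up to logarithmic factors, the optimal number of sweeps through the data is

$$1+\frac{\min\{H,\;S/M\}}{N}.$$

The lower bound is unconditional and covers every update rule. For smaller memories we determine the leading constant. On a class of tasks with irreversible mistakes, Greedy Multi-Step Q-learning is then optimal draw for draw, up to a vanishing probability, however its behavior policies act within the task. For $N=1$, the trade-off is a nearly tight sample–space bound for pointer chasing from independently sampled edges.

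## 1 INTRODUCTION

Multi-step reinforcement learning (RL) updates a value estimate from several consecutive transitions. It is unusually effective with experience replay (Fedus et al., 2020). The usual explanation is that a one-step backup moves a reward back by one state, while a multi-step backup moves it along a whole fragment.

Greedy Multi-Step Value Iteration (GM-VI; Anonymous) pursues this idea off-policy by taking the best return over all step sizes. Related methods include backward replay (Lin, 1992; Lee et al., 2019), optimality tightening (He et al., 2017), Highway RL (Wang et al., 2024) and long-horizon Q-learning (Abraham et al., 2026). The GM-VI paper asks whether multi-step learning is necessary, and answers by comparison with one-step Q-learning.

Such a comparison leaves the question open, since another one-step algorithm might be faster. Indeed, in a deterministic task, a learner that stores every transition can plan as soon as it has seen each one. The question therefore concerns learners that can hold a value function but cannot hold the environment. They might still use momentum, a compressed model or a small private buffer.

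In this paper we prove lower bounds against all such learners, together with matching upper bounds.

- A small-memory learner cannot recognize a valuable state until overlapping fragments, replayed in the right order, have linked it to the reward (Theorem 1).
- On tasks with a single route to the goal, the greedy multi-step backup learns exactly the states so linked. It is therefore optimal, including the constant factor (Theorems 2 and 3).
- The trade-off in the abstract holds over the whole range of memory sizes (Theorem 4). For $M\ge S/H$, it depends on memory and step size only through their product.

The key to the lower bounds is that a small memory barely notices when a random trajectory is withheld from replay. The rewarding trajectory is not random. However, its part beyond an unlearned transition can be exchanged with the corresponding part of a random one.

## 2 PRELIMINARIES

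### 2.1 MARKOV DECISION PROCESSES AND REPLAY

We consider finite MDPs with discount $\gamma\in(0,1)$ and optimal value function $Q^*$. A *fragment* is a finite piece of a trajectory.

An *$M$-bit learner*, with $M\ge1$, receives fragments $o_1,\dots,o_T$. Starting from a fixed $W_0$, it updates

$$W_t=F_t(W_{t-1},o_t,\omega)\in\{0,1\}^M .$$

The maps $F_t$ are arbitrary, and $\omega$ is an independent random seed. The output is a function of $(W_T,\omega)$. Computation, the clock and the seed are free. Network weights, optimizer state and stored data all count toward $M$. The replay source does not count, but the learner cannot steer it.

### 2.2 VALUE ITERATION

**Greedy Multi-Step Q-Learning (GM-Q).** Start from $Q=0$ and store only nonzero entries. On a fragment $s_0,a_0,r_0,\dots,s_L$, set, for each $i<L$,

$$Q(s_i,a_i)\leftarrow\max_{1\le k\le L-i}\Big[\sum_{l<k}\gamma^l r_{i+l}+\gamma^k\max_aQ(s_{i+k},a)\Big].\tag{1}$$

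Terminal states have value zero. This is the GM-VI target with learning rate one, applied to every suffix of the fragment. On single transitions it is Q-learning.

**Scope.** We use (1) only in deterministic tasks, because the fixed-point claim of the GM-VI paper fails in stochastic ones. In a forced two-step episode with rewards $0$ and then a fair $\pm1$, we have $Q^*=0$, but the first target has mean $\gamma/2$.

### 2.3 LEARNING WITH BOUNDED MEMORY

**Independent samples.** Memory–sample trade-offs were studied by Shamir (2014), Raz (2016) and Crouch et al. (2016). Closest to our setting is the random-query model of Raz & Zhan (2020), in which each sample reveals a random coordinate of an input of length $S$. There, Dinur (2024) proved the bounded-error bound $TM=\widetilde\Omega(S\cdot I)$ for Boolean functions of total influence $I$.

Only $H$ transitions determine the answer in our task. A bound of that form therefore falls below one sweep as soon as the memory can hold the value function. We obtain $TM=\widetilde\Omega(S^2)$ for single transitions when $S/H\le M\le S$.

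**Pointer chasing.** Round-elimination bounds divide the input among players (Nisan & Wigderson, 1993), possibly at random (Chakrabarti et al., 2008). Chiplunkar et al. (2022) and Assadi & Sundaresan (2023) treat related problems in a single, random or nearly random, pass. In replay, each transition recurs at many independent times, so the input is not divided in this way.

The principle behind our Lemma 1, that a short message can depend noticeably on only a few individual coordinates, comes from this literature. The exchange and protection arguments that apply it to a distinguished trajectory are, to our knowledge, new.

## 3 TASKS WITH DECOYS

A *template* is a finite MDP, possibly with stochastic transitions, with state set $Z$ and a marked subset $Z_0$. The task consists of copies $0,1,\dots,n$ of the template, where $n\ge2$. Copies $1,\dots,n$ are the *decoys*. Rewards are deterministic, and may differ between copies only on transitions involving $Z_0$.

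For each $z\in Z$, let $\sigma_z$ be an independent uniform permutation of $\{0,\dots,n\}$. State $z$ of copy $c$ is displayed as $(z,\sigma_z(c))$. The learner knows the template but not $\sigma$. All probabilities below include the choice of $\sigma$.

**Replay.** Let $u_1,\dots,u_T$ be any random sequence of template fragments, independent of $(\sigma,\omega)$. It may come from arbitrary behavior policies, with arbitrary lengths and in any order. Draw $t$ displays $u_t$ in an independent uniform copy $c_t$.

**The reached set.** Write $Z(u)$ for the set of states in $u$, and put $I_0=Z_0$.

- Draw $t$ is *open* if $Z(u_t)\cap I_{t-1}=\emptyset$.
- Draw $t$ is a *contact* if it is not open and $c_t=0$.

At a contact, set $I_t=I_{t-1}\cup Z(u_t)$. Otherwise set $I_t=I_{t-1}$. Let $K$ be the number of $t\le T$ with $I_t\ne I_{t-1}$.

For example, take the path $0\to1\to2\to3\to4$ with $Z_0=\{4\}$. Replaying $(2,3,4)$ and then $(0,1,2)$ in copy 0 reaches every state. The opposite order reaches only $\{2,3,4\}$. To do better, a learner would have to keep the first fragment before it could tell that fragment from a decoy.

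**Single-route tasks.** Here $Z$ is a tree rooted at a terminal goal, and $Z_0$ contains only the goal. Action *go* moves to the parent. Action *quit* ends the episode without displaying another state. The only nonzero reward is 1, for entering the goal of copy 0.

**The corridor task.** This is the single-route task on $0\to1\to\dots\to H$, with $S=(n+1)(H+1)$ states. A learner *succeeds* if it outputs the rewarding entrance $\sigma_0(0)$. This is the choice an optimal policy must make if a start state offers all the entrances.

Fix a step size $1\le N\le H$. Each draw independently picks an offset $i$ uniformly from $\{1-N,\dots,H-1\}$, and an independent run length $L\in\{0,\dots,N\}$. The fragment follows *go* through $[i,i+L]\cap[0,H]$. It then quits if $L<N$ and $0\le i+L<H$. Thus $L$ records how long the behavior stays on the route.

We call the case $L\equiv N$ *$N$-step replay*. A *sweep* is $(n+1)(H+N-1)/N$ draws. Under $N$-step replay, a sweep shows each *go* transition once on average.

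## 4 THEORETICAL ANALYSIS

All proofs are in Appendix A. Throughout, let

$$\varepsilon=9\sqrt{M\lceil T/n\rceil/n},\qquad \Delta=10(1+\mathbb EK)\,\varepsilon .$$

### 4.1 A SPEED LIMIT FOR ALL LEARNERS

First we show that a random decoy can be withheld. A *schedule* $\mathcal C=(C_t)$ draws each $c_t$ independently and uniformly from a set $C_t$ of copies. Write $\mathcal C[c,A]$ for the schedule with $c$ removed at the times in $A$.

**Lemma 1** *(withholding a decoy)* Fix $\sigma$, $\omega$, $(u_t)$ and $\tau\le T$. Suppose $C_t\supseteq\{1,\dots,n\}$ for all $t\in A$. Then the total variation distance between the laws of $W_\tau$ under $\mathcal C$ and under $\mathcal C[c,A]$, averaged over $c\in\{1,\dots,n\}$, is at most $\varepsilon$.

Next we transfer this to copy 0. The *pruned stream* keeps the contacts and uses an independent uniform decoy at every other time.

**Lemma 2** *(fragments that arrive too early are lost)* Condition on $\omega$, $(u_t)$ and the contact times. The laws of $(\sigma,W_T)$ under the true and pruned streams are within total variation distance $4(K+1)\varepsilon$.

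**Theorem 1** *(speed limit)* Take any template, replay sequence, $M$-bit learner and $z\in Z$. Let $v(x)\in[0,1]$ be any score that the learner finally assigns to the displayed state $(z,x)$. For an independent uniform decoy $c$,

$$\Big|\mathbb E\big[\big(v(\sigma_z(0))-v(\sigma_z(c))\big)\mathbf 1\{z\notin I_T\}\big]\Big|\le\Delta .$$

In particular, the learner outputs $\sigma_z(0)$ with probability at most $\mathbb P(z\in I_T)+1/n+\Delta$.

The greedy multi-step backup attains this limit.

**Lemma 3** *(what GM-Q knows)* In a single-route task, after $t$ draws, GM-Q has $Q=Q^*$ on the states $I_t$ of copy 0, and $Q=0$ elsewhere. The set $I_t$ contains the whole route from each of its states to the goal. GM-Q uses $O(|Z|\log(n|Z|))$ bits.

**Theorem 2** *(draw-for-draw optimality)* For every single-route task, replay sequence, non-goal state $z$ and $M$-bit learner,

$$\mathbb P\big(\text{the learner outputs }\sigma_z(0)\big)\le\mathbb P\big(\text{GM-Q equals }Q^*\text{ on the route from }(z,\sigma_z(0))\big)+\frac1n+\Delta .$$

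Both algorithms receive the same number $T$ of draws.

### 4.2 THE EXACT BENEFIT OF THE STEP SIZE

In the corridor task, assume $\mathbb P(L\ge1)>0$ and define

$$T^*=\frac{2(n+1)H(H+N-1)}{\mathbb E[L(L+1)]}.$$

**Theorem 3** *(sharp threshold)* Let $\eta>0$.

1. If $T\ge(1+\eta)T^*$, then GM-Q equals $Q^*$ with probability at least $1-(1+\eta)N/(\eta^2H)$.
2. If $T\le(1-\eta)T^*$, then every $M$-bit learner succeeds with probability at most $N/(\eta^2H)+1/n+10(H+1)\varepsilon$.

Under $N$-step replay, $T^*$ is exactly $2H/(N+1)$ sweeps. The threshold is sharp when $N=o(H)$ and $M=o(S/H^5)$.

The theorem also measures the cost of off-policy mistakes. If the behavior errs with probability $\beta$ at each step, then $\mathbb E[L(L+1)]=2\sum_{k=1}^Nk(1-\beta)^k$. In the small-memory regime, raising $N$ beyond $1/\beta$ thus saves at most a constant factor in draws, whatever the algorithm.

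### 4.3 THE TRADE-OFF FOR ALL MEMORY SIZES

Theorem 1 pays an error each time the reached set grows. A learner with more memory really can remember some useful transitions in advance. To handle it, we must show that these lucky events do not combine into a long shortcut. We isolate the problem as a game.

**The chain game.** Let $\lambda_0,\dots,\lambda_R$ be independent uniform permutations of $\{0,\dots,n\}$, conditioned on $\lambda_0(0)=0$. For $1\le j\le R$, *link* $(j,c)$ is displayed as $(j,\lambda_{j-1}(c),\lambda_j(c))$. In each of $B$ rounds, every link is displayed independently with probability $1/128$. The player sees the displayed set all at once and updates an $M$-bit memory. It must finally output $\lambda_R(0)$.

**Lemma 4** *(pointer chasing from random links)* There is an absolute constant $C_0$ such that, for $n\ge2048$ and $R\ge2$, every player succeeds with probability at most

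$$\frac14+C_0\Big(1+\frac Mn\Big)\frac{B\ln R}{R}.$$

**Theorem 4** *(step size, memory and replay)* Let $n\ge2048$ and $M\ge2\lceil\log_2S\rceil$. Let $\kappa$ be the least number of sweeps of $N$-step replay, possibly fractional, with which some $M$-bit learner solves the corridor task with probability at least $1/2$. Put $x=\min\{H,S/M\}/N$. Then, for absolute constants $c_1,C_1>0$,

$$c_1\Big(1+\frac{x}{\ln S}\Big)\le\kappa\le C_1(1+x)\ln S .$$

Table 1 summarizes the results. In its second row, a memory that holds the value function many times over gains at most a logarithmic factor on GM-Q.

| Memory $M$ | One-step replay | $N$-step replay | Attained by |
|---|---|---|---|
| $H\log S\lesssim M\ll S/H^5$ | $(1+o(1))H$ | $(1+o(1))\,2H/(N+1)$ | GM-Q |
| $H\log S\lesssim M\le S/H$ | $\widetilde\Theta(H)$ | $\widetilde\Theta(H/N)$ | GM-Q |
| $S/H\le M\le S$ | $\widetilde\Theta(S/M)$ | $\widetilde\Theta(1+S/(MN))$ | stored shortcuts |

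Table 1: Optimal number of sweeps. The first row assumes $N=o(H)$, and $\widetilde\Theta$ hides factors of $\log S$.

## 5 CONCLUSION

With uniform replay and limited memory, the speed of multi-step learning cannot be reproduced by any better use of single transitions. On single-route tasks with small memory, the greedy multi-step backup already extracts everything available.

The lower bounds need memory smaller than the state space, which is unavoidable in deterministic tasks. They do not cover replay steered by the learner, such as prioritized replay. The logarithmic gap in Theorem 4 remains open.

## REFERENCES

A. Abraham, L. X. Shi, C. Finn. Long-horizon Q-learning: Accurate value learning via n-step inequalities. arXiv:2605.05812, 2026.

Anonymous. Greedy multi-step off-policy reinforcement learning. Submission under double-blind review.

S. Assadi, J. Sundaresan. (Noisy) gap cycle counting strikes back. STOC, 2023.

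A. Chakrabarti, G. Cormode, A. McGregor. Robust lower bounds for communication and stream computation. STOC, 2008.

A. Chiplunkar, J. Kallaugher, M. Kapralov, E. Price. Factorial lower bounds for (almost) random order streams. FOCS, 2022.

M. Crouch, A. McGregor, G. Valiant, D. Woodruff. Stochastic streams: Sample complexity vs. space complexity. ESA, 2016.

I. Dinur. Time-space lower bounds for bounded-error computation in the random-query model. SODA, 2024.

D. Dubhashi, D. Ranjan. Balls and bins: A study in negative dependence. Random Structures & Algorithms 13(2), 1998.

W. Fedus et al. Revisiting fundamentals of experience replay. ICML, 2020.

F. He, Y. Liu, A. Schwing, J. Peng. Learning to play in a day: Faster deep reinforcement learning by optimality tightening. ICLR, 2017.

S. Y. Lee, S. Choi, S.-Y. Chung. Sample-efficient deep reinforcement learning via episodic backward update. NeurIPS, 2019.

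L.-J. Lin. Self-improving reactive agents based on reinforcement learning, planning and teaching. Machine Learning 8, 1992.

N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Computing 22(1), 1993.

R. Raz. Fast learning requires good memory. FOCS, 2016.

R. Raz, W. Zhan. The random-query model and the memory-bounded coupon collector. ITCS, 2020.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.

J. Ullman, M. Yannakakis. High-probability parallel transitive-closure algorithms. SIAM J. Computing 20(1), 1991.

Y. Wang et al. Highway reinforcement learning. arXiv:2405.18289, 2024.

## A THEOREM PROOFS

Information is measured in nats. We use three standard facts.

**(F1)** If balls are thrown independently into bins, not necessarily with the same distribution, the occupancy numbers $N_c$ are negatively associated. In particular, $\mathbb E\prod_cf_c(N_c)\le\prod_c\mathbb Ef_c(N_c)$ for nonnegative $f_c$ that are all nondecreasing or all nonincreasing (Dubhashi & Ranjan, 1998).

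**(F2)** If $X$ and $V$ are independent given $U$, then $I(Y;X\mid U)\le I(Y;X\mid U,V)$. Hence, if the $X_i$ are independent given $U$ and $Y$ has $M$ bits, then $\sum_iI(Y;X_i\mid U)\le M\ln2$.

**(F3)** If every $\xi_b\ge-1/2$, then $\prod_b(1+\xi_b)\ge1+\sum_b\xi_b-\sum_b\xi_b^2$. This follows from $\ln(1+\xi)\ge\xi-\xi^2$.

### Proof of Lemma 1

Divide the first $\tau$ draws into at most $\lceil T/n\rceil$ blocks of at most $n$ draws. Let $Y_b$ be the memory after block $b$. Probabilities refer to $\mathcal C$.

Let $E_{b,c}$ be the event that $c_t\ne c$ at all times of $A$ in block $b$. Its probability $p_b$ is the same for every decoy, and $p_b\ge(1-1/n)^n\ge1/4$. Withholding $c$ conditions each block on $E_{b,c}$. The resulting law of $(Y_b)$ therefore has density $\prod_b(1+\xi_{b,c})$, where

$$\xi_{b,c}=\mathbb P(E_{b,c}\mid Y_{b-1},Y_b)/p_b-1 .$$

For each $c$, these are martingale differences.

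Fix $b$ and condition on $Y_{b-1}$. Let $y$ be a value of $Y_b$ with probability $\pi_y>0$, and put $a_c=\mathbb P(E_{b,c}\mid Y_b=y)-p_b$. For numbers $\theta_c$ of a common sign, (F1) and Hoeffding's lemma give

$$\mathbb E\exp\Big(\sum_c\theta_c(\mathbf 1_{E_{b,c}}-p_b)\Big)\le\exp\Big(\sum_c\theta_c^2/8\Big).$$

Restricting to $Y_b=y$ and applying Jensen's inequality,

$$\sum_c\theta_ca_c\le\ln(1/\pi_y)+\sum_c\theta_c^2/8 .$$

Take $\theta_c=4\max(a_c,0)$, then $\theta_c=4\min(a_c,0)$, and add the two inequalities. This gives $\sum_ca_c^2\le\ln(1/\pi_y)$. Averaging, $\sum_c\mathbb E\xi_{b,c}^2\le16M\ln2\le12M$. Thus $\delta_c=\sum_b\mathbb E\xi_{b,c}^2$ has average at most $12M\lceil T/n\rceil/n$.

Pointwise,

$$\Big(1-\prod_b(1+\xi_{b,c})\Big)^+\le\Big(\sum_b\xi_{b,c}\Big)^-+4\sum_b\xi_{b,c}^2 .$$

Indeed, if some $\xi_{b,c}<-1/2$, the right side exceeds 1. Otherwise (F3) applies.

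The expectation of the left side is the total variation distance between the two laws of $(Y_b)$. That distance is therefore at most $\min\{1,\sqrt{\delta_c}/2+4\delta_c\}\le2.5\sqrt{\delta_c}$. Average over $c$, using concavity and $2.5\sqrt{12}<9$. □

### Proof of Lemma 2

The conditioning determines all the sets $I_t$ and the open times. It requires $c_t=0$ at contacts and $c_t\ne0$ at the other non-open times, and imposes nothing else. So $\sigma$ is still uniform, and the $c_t$ follow a schedule.

Let $t_1<\dots<t_K$ be the times at which $I_t$ grows, with $t_0=0$ and $t_{K+1}=T+1$. Put $J_r=I_{t_r}$, and let $O_r$ be the set of open times in $(t_r,t_{r+1})$. Define $\mathcal C^r$ by

$$C^r_t=\begin{cases}\{0\}&\text{at contacts},\\ \{0,\dots,n\}&\text{for }t\in O_r\cup\dots\cup O_K,\\ \{1,\dots,n\}&\text{otherwise.}\end{cases}$$

Then $\mathcal C^0$ is the true stream and $\mathcal C^{K+1}$ is the pruned stream. We show that $\mathcal C^r$ and $\mathcal C^{r+1}$ are within $4\varepsilon$, on average over $\sigma$.

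They agree after $\tau=t_{r+1}-1$, so it suffices to compare the laws of $W_\tau$ given $\sigma$. Denote these laws by $P_\sigma(\cdot)$. Let $A$ be the set of non-contact times up to $\tau$, and let $c$ be a uniform decoy. By Lemma 1, replacing the two schedules by $\mathcal C^r[c,A]$ and $\mathcal C^{r+1}[c,A]$ costs at most $2\varepsilon$.

Let $\sigma^c$ be obtained by exchanging $\sigma_z(0)$ and $\sigma_z(c)$ for every $z\notin J_r$. Then

$$P_\sigma(\mathcal C^r[c,A])=P_{\sigma^c}(\mathcal C^{r+1}[c,A\setminus O_r]),\qquad P_\sigma(\mathcal C^{r+1}[c,A])=P_{\sigma^c}(\mathcal C^{r+1}[c,A]).\tag{2}$$

To verify (2), consider the three kinds of draws up to time $\tau$.

- Contacts use only states of $J_r$, so the exchange does not affect them.
- At times in $A\setminus O_r$, neither copy 0 nor copy $c$ appears.
- At times in $O_r$, the fragment avoids $J_r\supseteq Z_0$. So copy 0 under $\sigma$ looks exactly like copy $c$ under $\sigma^c$, rewards included. In the second identity, neither copy appears.

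The pairs $(\sigma^c,c)$ and $(\sigma,c)$ have the same law. By Lemma 1, each right side in (2) is, on average, within $\varepsilon$ of $P_{\sigma^c}(\mathcal C^{r+1})$. This costs another $2\varepsilon$. Summing over $r=0,\dots,K$ finishes the proof. □

### Proof of Theorem 1

Condition as in Lemma 2, and suppose $z\notin I_T$. Pass to the pruned stream, and then withhold $c$ at all non-contact times. By Lemmas 1 and 2, each of $\mathbb Ev(\sigma_z(0))$ and $\mathbb Ev(\sigma_z(c))$ changes by at most $(4K+5)\varepsilon$.

The resulting stream is unchanged if the labels of copies 0 and $c$ are exchanged outside $I_T$. The two expectations are therefore equal in that stream. Their original difference is at most $(8K+10)\varepsilon$, and averaging proves the first claim.

For the second claim, let $v$ be the indicator of the learner's output. Its average over the $n$ decoy labels is at most $1/n$. □

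### Proof of Lemma 3 and Theorem 2

We use induction on $t$. A decoy fragment or an open fragment contains only zero rewards and states with zero estimates, so it changes nothing.

A contact fragment is a path toward the root that meets $I_{t-1}$. Since $I_{t-1}$ is closed under taking parents, the last displayed state of the fragment lies in $I_{t-1}$. Hence $I_t$ is also closed under taking parents.

For each *go* step in this fragment, the return up to the last displayed state equals $Q^*$. No return in (1) exceeds $Q^*$, because the task is deterministic and $Q\le Q^*$. A *quit* step receives value zero. This completes the induction.

At most $|Z|$ entries are nonzero, and each is a power of $\gamma$ with exponent below $|Z|$. This gives the memory bound.

The GM-Q event in Theorem 2 is thus exactly $\{z\in I_T\}$, and Theorem 1 applies. □

### Proof of Theorem 3

The reached set has the form $\{j,\dots,H\}$. Suppose $j\ge1$ and $1\le k\le N$. A draw with $c_t=0$, $i=j-k$ and $L\ge k$ moves $j$ to $\max(j-k,0)$. No other draw moves it.

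Hence $\mathbb P(0\in I_T)=\mathbb P(\zeta_1+\dots+\zeta_T\ge H)$, where the $\zeta_t\in\{0,\dots,N\}$ are independent and

$$\mathbb P(\zeta_t=k)=\frac{\mathbb P(L\ge k)}{(n+1)(H+N-1)}\qquad(1\le k\le N).$$

Put $w=T/T^*$. The sum has mean $wH$ and variance at most $NwH$. By Chebyshev's inequality, it deviates from its mean by at least $|w-1|H$ with probability at most $Nw/((w-1)^2H)$.

This is at most $(1+\eta)N/(\eta^2H)$ when $w\ge1+\eta$, and at most $N/(\eta^2H)$ when $w\le1-\eta$. Now apply Lemma 3 and Theorem 1, using $K\le H$. □

### Proof of Lemma 4

Fix the player's seed, and let $Y_b$ be its memory after round $b$. Let $X_{j,c}$ indicate whether link $(j,c)$ is displayed in the round under discussion.

Put $g=64$ and $G=\{0,\dots,g-1\}$. *Cut $r$* consists of the links $(r,c)$ with $c\in G$. It is *absent* from a round if none of its links is displayed. Different cuts are absent independently, each with probability $p=(127/128)^{64}\ge1/2$.

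We will call a cut alive while the player has learned little about it. The plan is to show that living cuts protect the cuts beyond them, so that most cuts survive.

**Step 1: living cuts.** For $s\in G$, define the shifted instance $\lambda^{r,s}$ by

$$\lambda^{r,s}_j(c)=\lambda_j\big((c+s)\bmod g\big)\qquad(j\ge r,\ c\in G),$$

leaving all other labels unchanged. Shifts preserve the law of $\lambda$. They change the set of possible displays only within cut $r$.

Let $P_\lambda$ be the law of the memory sequence given $\lambda$. Let $P^r_\lambda$ be its law when cut $r$ is always absent. Then $P^r_\lambda$ is invariant under shifts at $r$.

Cut $r$ is *alive at time $b$* if, for every $b'\le b$, the sequence $y=(Y_1,\dots,Y_{b'})$ satisfies

$$\text{(i)}\quad P_\lambda(y)\le2P^r_\lambda(y),\qquad\qquad\text{(ii)}\quad3P^r_\lambda(y)\le\sum_{s\in G}P_{\lambda^{r,s}}(y).$$

Otherwise it is *dead*. All cuts are alive at time 0.

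Together, (i) and (ii) imply $P_\lambda(y)\le2\sum_{s\ne0}P_{\lambda^{r,s}}(y)$. Changing variables by the inverse shifts gives, for every $f\ge0$,

$$\mathbb E\big[\mathbf 1\{r\text{ alive at }b\}f(\lambda,Y_{\le b})\big]\le2\sum_{s\ne0}\mathbb Ef(\lambda^{r,s},Y_{\le b}).\tag{3}$$

Given the orbit of $\lambda$ under shifts at $r$, the memory sequence has law $\bar P=g^{-1}\sum_sP_{\lambda^{r,s}}$. The ratio $P^r_\lambda(Y_{\le b})/\bar P(Y_{\le b})$ is then a nonnegative supermartingale starting at 1. Ville's inequality gives

$$\mathbb P\big(\text{(ii) ever fails for cut }r\big)\le3/g.\tag{4}$$

**Step 2: information about decoys.** Fix $\lambda$ and $Y_{b-1}$, so that $Y_b$ is a function of the independent indicators $X$. For a cut $e$ and $c\in G$, let $U_{e,c}$ consist of all indicators in cuts $1,\dots,e$, except $X_{e,c}$. Define

$$\iota_{e,c}(u)=I(Y_b;X_{e,c}\mid U_{e,c}=u)\in[0,1],\qquad J_b(e,c)=\mathbb E_X\,\iota_{e,c}(U_{e,c}).$$

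By (F2) and the chain rule,

$$\sum_eJ_b(e,c)\le I\big(Y_b;X_{\cdot,c}\mid X_{\cdot,G\setminus\{c\}}\big).$$

Suppose $c\ne0$. Let $c'$ range over $c$ and the copies outside $G$. By (F2), the $n+2-g$ quantities $I(Y_b;X_{\cdot,c'}\mid X_{\cdot,G\setminus\{c\}})$ sum to at most $M$. Their expectations over $(\lambda,Y_{b-1})$ are equal, because renaming decoys changes neither the law of $\lambda$ nor the set of possible displays.

Hence the numbers $D_b(e)=\sum_{c\in G\setminus\{0\}}\mathbb EJ_b(e,c)$ satisfy

$$\sum_eD_b(e)\le2gM/n.\tag{5}$$

**Step 3: information about copy 0.** For $r<e$, define

$$\psi_b(r,e,c)=\mathbb E_X\big[\iota_{e,c}(U_{e,c})\,\mathbf 1\{\text{cut }r\text{ is absent}\}\big]\le J_b(e,c).$$

When cut $r$ is absent, a shift at $r$ merely permutes the indicators within each later cut. So $\psi_b(r,e,0)$ evaluated at $\lambda^{r,s}$ equals $\psi_b(r,e,s)$ evaluated at $\lambda$, for the same $Y_{b-1}$. By (3),

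$$\mathbb E\big[\mathbf 1\{r\text{ alive at }b-1\}\,\psi_b(r,e,0)\big]\le2D_b(e).\tag{6}$$

Let $k$ be the power of two in $[64\ln R,128\ln R)$. Call cut $e$ *protected in round $b$* if there is a power of two $\ell$, with $k\le\ell<e$, such that at least $\ell/4$ cuts in $[e-\ell,e-1]$ are alive at time $b-1$. This event is determined by $(\lambda,Y_{\le b-1})$.

Suppose $e$ is protected, and let $V$ be such a set of living cuts. By Hoeffding's inequality, at least $|V|/4\ge\ell/16$ of them are absent from round $b$, except with probability at most $\exp(-|V|/8)\le R^{-2}$. Since $0\le\iota_{e,0}\le1$,

$$J_b(e,0)\le\frac{16}{\ell}\sum_{r=e-\ell}^{e-1}\mathbf 1\{r\text{ alive at }b-1\}\,\psi_b(r,e,0)+R^{-2}.$$

Bound the first term by its sum over all admissible $\ell$, of which there are at most $\log_2R$. Then (6) gives

$$\mathbb E\big[\mathbf 1\{e\text{ protected in round }b\}J_b(e,0)\big]\le32(\log_2R)D_b(e)+R^{-2}.\tag{7}$$

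**Step 4: protected cuts rarely die.** As in Lemma 1,

$$\frac{P^e_\lambda(Y_{\le b})}{P_\lambda(Y_{\le b})}=\prod_{b'\le b}(1+\xi_{b',e}),\qquad\xi_{b,e}=\frac{\mathbb P(\text{cut }e\text{ is absent in round }b\mid\lambda,Y_{b-1},Y_b)}{p}-1 .$$

The $\xi_{b,e}$ are martingale differences for the filtration generated by $(\lambda,Y_{\le b})$. With $\lambda$ and $Y_{\le b-1}$ fixed, Pinsker's inequality, the chain rule and (F2) give

$$\mathbb E\big[\xi_{b,e}^2\mid\lambda,Y_{\le b-1}\big]\le\frac{I(Y_b;X_{e,G})}{2p^2}\le2\sum_{c\in G}J_b(e,c).$$

Put $\xi'_{b,e}=\xi_{b,e}\mathbf 1\{e\text{ protected in round }b\}$ and $\delta_e=\sum_b\mathbb E(\xi'_{b,e})^2$. By (5) and (7),

$$\sum_e\delta_e\le\frac{132\,gBM\log_2R}{n}+\frac{2B}{R}.\tag{8}$$

Call $e$ *exceptional* if either of the following occurs:

- condition (ii) fails for $e$ at some time;
- condition (i) fails for $e$ at some time $b$, although $e$ was protected in all of rounds $1,\dots,b$.

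Let $\mathcal E$ be the set of exceptional cuts.

Suppose all partial sums of $\xi'_{b,e}$ are at least $-1/4$, and $\sum_b(\xi'_{b,e})^2\le1/4$. Then (F3) shows that all partial products of $1+\xi'_{b,e}$ are at least $1/2$, which excludes the second case. By the Kolmogorov and Markov inequalities, that case has probability at most $16\delta_e+4\delta_e$. Together with (4),

$$\mathbb E|\mathcal E|\le\frac{3R}{g}+20\sum_e\delta_e.\tag{9}$$

**Step 5: counting dead cuts.** Let $a_b$ be the largest cut that, in some round $b'\le b$, was unprotected although alive at time $b'-1$. Set $a_b=0$ if there is none. Every cut beyond $a_b$ that is dead at time $b$ is exceptional, since it was protected in every round up to its death.

Suppose $a_b>a_{b-1}$. Then cut $a_b$ is unprotected in round $b$. Let $d=a_b-a_{b-1}-1$.

If $d\ge k$, take the largest power of two $\ell\le d$, so that $\ell\ge k$ and $\ell>d/2$. The interval $[a_b-\ell,a_b-1]$ contains more than $3\ell/4>d/3$ cuts that are dead at time $b-1$. They all lie beyond $a_{b-1}$, so they are exceptional. Whether or not $d\ge k$, we conclude that

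$$a_b-a_{b-1}\le k+3\,|\mathcal E\cap(a_{b-1},a_b)|.$$

These intervals are disjoint. Summing over $b$ and adding the dead cuts beyond $a_B$, we find that at most $kB+3|\mathcal E|$ cuts are dead at time $B$.

**Step 6: the final answer.** Apply (3) to the indicator that the output equals $\lambda_R(0)$. By symmetry among the decoys, the output equals $\lambda_R(s)$ with probability at most $1/n$ for each $s\ne0$. Thus, for every $r$,

$$\mathbb P(\text{success and }r\text{ alive at }B)\le2g/n .$$

Averaging over $r$, and using Step 5 and (9),

$$\mathbb P(\text{success})\le\frac{2g}{n}+\frac9g+\frac{kB}{R}+\frac{60}{R}\sum_e\delta_e .$$

The first two terms total less than $1/4$. Inequality (8) and $k<128\ln R$ bound the other two as claimed. □

### Proof of Theorem 4

**A constant lower bound.** In $\kappa$ sweeps, the entrance of copy 0 or copy 1 is displayed with probability at most $2\kappa$. If neither is displayed, exchanging their two labels leaves the stream unchanged. By symmetry among decoys, the output is the entrance of copy 1 with probability at most $1/n$. Hence $1/2\le2\kappa+1/n$, so $\kappa\ge1/5$.

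Let $R=\lfloor H/N\rfloor$. If $R<2$, then $x<2$ and this already proves the lower bound. Assume from now on that $R\ge2$.

**Reduction to the chain game.** Remove the edges entering positions $N,2N,\dots,RN$. This divides the corridor into $R+1$ stretches, which we number $0,\dots,R$ from the goal.

Given a game instance, use the seed to choose independent uniform permutations $\rho_z$. Put $\sigma_z=\rho_z\circ\lambda_j$ for each position $z$ in stretch $j$. The $\sigma_z$ are independent and uniform, and the rewarding entrance determines $\lambda_R(0)$.

A fragment crosses at most one removed edge. If it crosses none, it can be generated from the seed alone. If it crosses one, it can be generated from the seed and the corresponding link. Rewards can be filled in because $\lambda_0(0)=0$. Each removed edge is covered by exactly $N$ offsets, so the link needed by a crossing fragment is uniform among all $R(n+1)$ links.

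One round can simulate $d=\lfloor R(n+1)/256\rfloor$ draws, as follows.

1. Use the seed to decide which draws cross a removed edge.
2. Give those draws independent uniform indices from a set of size $R(n+1)$.
3. Map the distinct indices into the displayed set by a uniform injection.
4. For each resulting link, choose one of its $N$ offsets uniformly.

Given its size, the displayed set is a uniform subset of the links. If this size is at least $d$, the injection is thus a uniform injection into all links, and the simulated links are independent and uniform. By the Chernoff bound, the size is below $d$ with probability at most $\exp(-R(n+1)/1024)\le e^{-2R}$.

A sweep has at most $2R(n+1)$ draws, and $d\ge R(n+1)/512$. So $B\le1024\kappa+1\le1029\kappa$ rounds simulate the learner. Lemma 4 gives

$$\frac12-Be^{-2R}\le\frac14+C_0\Big(1+\frac Mn\Big)\frac{B\ln R}{R}.$$

Hence $\kappa=\Omega\big(R/((1+M/n)\ln R)\big)=\Omega(x/\ln S)$. With $\kappa\ge1/5$, this proves the lower bound.

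**Upper bound.** We use landmarks, in the spirit of Ullman & Yannakakis (1991). Put $b=\lceil\log_2S\rceil$.

A *tracker* stores one displayed state in $b$ bits. When a fragment contains that state, the tracker moves to the earliest state of the fragment, without passing its assigned destination position. In each sweep, rounded up to a whole number of draws, it advances by at least $N/2$ or reaches its destination, with conditional probability at least $1-e^{-1/2}>1/3$. By the Chernoff bound, it covers distance $h$ in $O(h/N+\ln S)$ sweeps, except with probability $1/(4S)$.

One more register records the rewarded goal. That goal is seen within $O(1)$ sweeps with probability at least $3/4$.

Let $m=\min\{H,\lfloor M/(2(n+1)b)\rfloor\}$.

- If $m\ge1$, divide the corridor into $m$ pieces of length at most $\lceil H/m\rceil$. Run a tracker across each piece from every state at its goal end. Composing the stored results leads from the rewarded goal to its entrance.
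- If $m=0$, run a single tracker from the rewarded goal to position 0. In this case $H=O(Sb/M)$.

In both cases the memory used is at most $M$, there are at most $S$ trackers, and each travels a distance $O(\min\{H,1+Sb/M\})$. A union bound gives success with probability at least $1/2$ in $O((1+x)\ln S)$ sweeps. □
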